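\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\epsSS}{\epsilon_{\mathtt{SS}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\rew}{\mathtt{rew}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\BwK}{\texttt{BwK}}
\newcommand{\SemiBwK}{\texttt{SemiBwK}}
\newcommand{\Alg}{\texttt{SemiBwK-RRS}}

\title{A Short Proof for Combinatorial Semi-Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

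\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Sankararaman and Slivkins for \emph{combinatorial semi-bandits with knapsacks}. The proof treats one atom at a time and measures every error as a difference of square roots. It needs neither negatively correlated rounding nor a lower bound on the budget, and it removes one summand from the regret bound. It also covers every value of the algorithm's rescaling parameter, and shows that the value in the original statement must be corrected.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner picks actions one after another and sees the consequences of those actions only. In \emph{bandits with knapsacks} (\BwK) \citep{BKS}, actions also use up resources, and play ends when one of them runs out. In \emph{combinatorial semi-bandits} \citep{GLLO}, an action is a set of \emph{atoms}, each of which contributes to the outcome and is observed separately.

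\citet{SS18} introduced \SemiBwK, a model with both features. Their algorithm, \Alg, solves an optimistic linear program in each round, with the budget scaled by $1-\eps$, and randomly rounds the solution to an action. Their main theorem bounds its expected regret by
\begin{equation}\label{eq:SS}
O(\log(ndT))\,\sqrt{n}\,\Bigl(\OPT/\sqrt{B}+\sqrt{T+\OPT}\Bigr)
\end{equation}
for $n$ atoms, $d$ resources with budget $B$ each, and $T$ rounds. Here $\OPT$ is the best expected reward attainable when the instance is known. The theorem assumes that the rounding is negatively correlated and that $B>3(\alpha n+\sqrt{\alpha nT})$, where $\alpha=\Theta(\log(ndT))$.

\xhdr{Our contributions.}
We prove that, for every $\eps\in[0,1]$, the same algorithm has expected regret at most
\begin{equation}\label{eq:main}
\eps\,\OPT+3\alpha\sqrt{n}\,\Bigl(\OPT/\sqrt{B}+\sqrt{\OPT}\Bigr).
\end{equation}
The budget is arbitrary, and the rounding only has to preserve expectations. For any $\eps=O(\alpha\sqrt{n/B})$, including $\eps=0$, this gives \eqref{eq:SS} without the $T$ under the square root. The proof takes about two pages and invokes no result from prior work.

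The value of $\eps$ in the original statement needs a correction. That value is
\begin{equation}\label{eq:epsSS}
\epsSS=\sqrt{\alpha n/B}+\alpha n/B+\sqrt{\alpha nT}/B .
\end{equation}
Its last summand costs $\OPT\sqrt{\alpha nT}/B$ in regret, which the final step of the original proof does not account for. The cost is within \eqref{eq:SS} if $B=\Omega(T)$ or $\OPT=O(B)$. In general it is not: Section~\ref{sec:example} gives instances on which the algorithm with $\eps=\epsSS$ exceeds \eqref{eq:SS} by a polynomial factor. Once that summand is deleted, the original theorem follows from \eqref{eq:main} in its entire range of parameters (Corollary~\ref{cor:SS}).

\xhdr{Challenges and techniques.}
The task is to show that the reward and consumption \emph{realized} by the algorithm are close to those \emph{planned} by its linear programs. Rounding a single atom over $T$ rounds can cause an error of order $\sqrt{T}$. The original proof uses negative correlation to show that $n$ such errors add up to about $\sqrt{nT}$ rather than $n\sqrt{T}$.

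We instead measure the distance between two totals $p,q$ by $|\sqrt p-\sqrt q|$. On this scale each atom has error at most $\alpha$, whatever its mean and however often it is played. By the Euclidean triangle inequality, $n$ atoms have error at most $\alpha\sqrt n$, however they are correlated. We apply this one estimate to consumption, to see that the algorithm cannot stop much before round $T$, and then to reward.

\xhdr{Proving the bound using prior work.}
The original proof adapts the \BwK{} analysis of \citet{AD14}. It passes through a chain of linear programs and combines three concentration inequalities: one for confidence radii, one from \citet{BDKS}, and a multi-round extension of one from \citet{IK}. It then treats reward and consumption separately, solving a quadratic inequality for each. We keep its split of the error into sampling, estimation and rounding. In place of the rest we use one averaging argument, one concentration inequality and one harmonic sum.

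Two later analyses of \SemiBwK{} already avoid negative correlation. \citet[Section~7.2]{ISSS} use a different, primal-dual algorithm, with an adversarial semi-bandit algorithm as a black box. \citet[Section~6.2]{SS21} combine a general reduction with a confidence-sum bound from the semi-bandit literature. As functions of $T$ and $B$, these guarantees scale as $(T/B)\sqrt T$ and $(1+\OPT/B)\sqrt T$, respectively. So neither implies \eqref{eq:SS} when $B$ is much smaller than both $T$ and $\OPT$.

\xhdr{Related work.}
When actions are single atoms, regret $\tilde O(\OPT\sqrt{n/B}+\sqrt{n\,\OPT})$ is due to \citet{BKS} and \citet{AD14}, with a smaller logarithmic factor than in \eqref{eq:SS} and \eqref{eq:main}. The former paper also gives a lower bound that matches up to logarithms. \citet{DJG} obtain a bound of this shape for semi-bandits with one resource, known costs, and all subsets feasible. \citet{LXWF} study combinatorial bandits under long-term linear constraints.

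Our tools are classical. Tail bounds for the square root of a binomial variable go back to \citet{Okamoto}. Lemma~\ref{lem:conc} is a martingale analogue, proved with the exponential supermartingale used by \citet{Freedman}. Hellinger-type distances have been used to sharpen regret bounds in other bandit models, e.g., by \citet{FK} and \citet{ZN}. Letting the algorithm stop early and paying for the lost rounds is familiar from primal-dual analyses such as that of \citet{AD16}. Finally, the arXiv source file of \citet{SS18} has a commented-out sketch of an atom-by-atom analysis. That sketch assumes that each resource is used by only one atom, and has $n\sqrt{\OPT}$ in place of $\sqrt{n\,\OPT}$.

\section{Model and preliminaries}

There are $n$ atoms, $d\ge1$ resources with budget $B>0$ each, and $T\ge 2$ rounds. The \emph{outcome} of round $t$ consists of a reward vector $\vec\mu_t\in[0,1]^n$ and a consumption vector $\vec C_t(j)\in[0,1]^n$ for each resource $j\in[d]$, all indexed by atoms. Outcomes are i.i.d.\ across rounds, with unknown means $\vec\mu$ and $\vec C(j)$. The entries of a single outcome may depend on one another in any way.

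Actions form a family $\mF$ of sets of atoms, which we identify with vectors in $\{0,1\}^n$. In round $t$, an algorithm picks $\vec Y_t\in\mF$ before seeing the outcome. It earns $\vec\mu_t\cdot\vec Y_t$, consumes $\vec C_t(j)\cdot\vec Y_t$ of each resource $j$, and observes the entries for the chosen atoms. Let $\tau$ be the first round in which the total consumption of some resource exceeds $B$, with $\tau=T+1$ if there is none. The total reward is $\rew=\sum_{t<\tau}\vec\mu_t\cdot\vec Y_t$. The benchmark $\OPT\le nT$ is the supremum of $\E[\rew]$ over policies that know the outcome distribution, and \emph{regret} is $\OPT-\rew$.

\xhdr{Combinatorial constraints.}
Let $\mP$ be the convex hull of $\mF$. As usual in \BwK, a round can be skipped, that is, $\vec 0\in\mF$.%
\footnote{This holds for every matroid and is also used in the original proof; without it the algorithm's linear program can be infeasible. It loses no generality. Any policy for $\mF\cup\{\vec 0\}$ can be run on $\mF$ by advancing its clock without playing whenever it picks $\vec 0$, and filling the leftover rounds at the end arbitrarily. This does not decrease its expected reward.}
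A \emph{randomized rounding scheme} (RRS) maps each $\vec x\in\mP$ to a random action $\vec Y\in\mF$. We call it \emph{unbiased} if $\E[\vec Y]=\vec x$. Every $\mF$ has an unbiased RRS, since $\vec x$ is a convex combination of actions. The negatively correlated schemes of \citet{SS18} are unbiased by definition.

\xhdr{Confidence bounds.}
Reward and consumption are treated alike. A \emph{column} $v$ is either the reward or the consumption of one resource. We write $\vec v_t$ for its realization in round $t$ and $\vec v$ for its mean. Let $N_t(a)=\sum_{i<t}Y_i(a)$, and let $\hat v_t(a)$ be the average of the $N_t(a)$ values observed for atom $a$ before round $t$. Using the confidence radius of \citet{KSU}, define
\begin{equation}\label{eq:bounds}
v_t^{\pm}(a)=\operatorname{proj}_{[0,1]}\left(\hat v_t(a)\pm\left(\sqrt{\frac{\alpha\,\hat v_t(a)}{N_t(a)}}+\frac{\alpha}{N_t(a)}\right)\right),
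\end{equation}
with $v_t^-(a)=0$ and $v_t^+(a)=1$ if $N_t(a)=0$. Throughout, $\alpha=c\ln(ndT)$ for an absolute constant $c\ge160$. In particular, $\alpha>100$.

\xhdr{Square-root distance.}
For $p,q\ge0$, let $h(p,q)=|\sqrt p-\sqrt q|$. This is a metric, and
\begin{gather}
h\Bigl(\sum_i p_i,\ \sum_i q_i\Bigr)^2\le\sum_i h(p_i,q_i)^2, \label{eq:sum}\\
h(p,q)\le\Delta\ \text{ and }\ q\ge r\ge0\quad\Longrightarrow\quad p\ge r-2\Delta\sqrt r. \label{eq:square}
\end{gather}
Indeed, \eqref{eq:sum} says that the Euclidean norms of the vectors $(\sqrt{p_i})$ and $(\sqrt{q_i})$ differ by at most the norm of their difference. For \eqref{eq:square}, if $p<r$ then $r-p=(\sqrt r-\sqrt p)(\sqrt r+\sqrt p)\le 2\Delta\sqrt r$.

\section{Main algorithm}

The algorithm \Alg{} of \citet{SS18} takes an RRS and a parameter $\eps\in[0,1]$. In each round $t$ it does the following.
\begin{enumerate}
\item Compute the confidence bounds \eqref{eq:bounds}.
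\item Let $\vec x_t$ be any optimal solution of
\begin{equation}\label{eq:LP}
\text{maximize }\ \vec\mu_t^+\cdot\vec x\quad\text{subject to}\quad \vec x\in\mP,\qquad \vec C_t^-(j)\cdot\vec x\le(1-\eps)B/T\quad\forall j\in[d].
\tag{LP}
\end{equation}
\item Apply the RRS to $\vec x_t$, with fresh randomness, and play the resulting action $\vec Y_t$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every instance of \SemiBwK, every unbiased RRS and every $\eps\in[0,1]$, algorithm \Alg{} satisfies
\[
\OPT-\E[\rew]\le\eps\,\OPT+3\alpha\sqrt n\,\Bigl(\OPT/\sqrt B+\sqrt{\OPT}\Bigr).
\]
\end{theorem}

\begin{corollary}[The theorem of Sankararaman and Slivkins, with $\eps$ corrected]\label{cor:SS}
Suppose that $B>3(\alpha n+\sqrt{\alpha nT})$ and that \Alg{} uses a negatively correlated RRS.
\begin{itemize}
\item[(a)] If $0\le\eps\le\sqrt{\alpha n/B}+\alpha n/B$, the expected regret is at most \eqref{eq:SS}.
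\item[(b)] If $\eps=\epsSS$, the expected regret is at most \eqref{eq:SS} plus $\OPT\sqrt{\alpha nT}/B$. The extra term is absorbed by \eqref{eq:SS} when $B=\Omega(T)$ or $\OPT=O(B)$.
\end{itemize}
\end{corollary}

Both parts follow by substitution, since the assumption on $B$ gives $\epsSS<1$ and $\alpha n/B\le\sqrt{\alpha n/B}$. In particular, they apply to every matroid with the RRS of \citet{CVZ}.

\section{Proof of Theorem~\ref{thm:main}}

\xhdr{Proof overview.}
Lemma~\ref{lem:LP} shows that valid confidence bounds make the planned reward nearly $(1-\eps)\OPT/T$ per round. Lemma~\ref{lem:conc} supplies a high-probability ``clean event''. On this event the confidence bounds are valid (Claim~\ref{cl:conf}), and realized totals stay within distance $\alpha\sqrt n$ of planned totals (Lemma~\ref{lem:track}). For the analysis, we let the algorithm continue through round $T$ even after a resource runs out. This changes neither $\tau$ nor $\rew$.

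\subsection{The linear program}

The first lemma is the usual averaging argument for \BwK; compare \citet[Lemma~3.1]{BKS}.

\begin{lemma}\label{lem:LP}
Let $\lambda=(1-\eps)\frac{B}{B+n}$. If $\vec\mu_t^+\ge\vec\mu$ and $\vec C_t^-(j)\le\vec C(j)$ coordinatewise for all $j$, then $\vec\mu_t^+\cdot\vec x_t\ge\lambda\,\OPT/T$.
\end{lemma}

\begin{proof}
Take any policy, with expected reward $R$. Let $\vec Y_i^*$ be its action in round $i$, set to $\vec 0$ after its stopping round, and let $\vec z=\frac1T\sum_{i\le T}\E[\vec Y_i^*]\in\mP$. The policy consumes at most $B$ of each resource before its stopping round, and at most $n$ in that round. Since $\vec Y_i^*$ is independent of the outcome of round $i$,
\[
T\,\vec\mu\cdot\vec z=\E\sum_{i\le T}\vec\mu_i\cdot\vec Y_i^*\ge R,
\qquad
T\,\vec C(j)\cdot\vec z=\E\sum_{i\le T}\vec C_i(j)\cdot\vec Y_i^*\le B+n .
\]
As $\vec 0\in\mP$, the point $\lambda\vec z$ is feasible for \eqref{eq:LP}, with value at least $\lambda R/T$. Take the supremum over policies.
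\end{proof}

\subsection{A concentration bound}

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_m\in[0,1]$ be adapted to a filtration $\mG_0\subseteq\dots\subseteq\mG_m$. Let $P=\sum_t Z_t$ and $Q=\sum_t\E[Z_t\mid\mG_{t-1}]$. Then for every $\rho\ge1$,
\[
\Pr[\,h(P,Q)>\rho\,]\le m^2\,e^{2-(\rho-1)^2}.
\]
\end{lemma}

\begin{proof}
Fix $\theta>0$. By convexity $\theta^{z}\le1+(\theta-1)z$ for $z\in[0,1]$, so
$\E[\theta^{Z_t}\mid\mG_{t-1}]\le e^{(\theta-1)\E[Z_t\mid\mG_{t-1}]}$.
Applying this for $t=m,\dots,1$ gives $\E[\theta^{P}e^{(1-\theta)Q}]\le1$. Since $\ln\theta\ge1-1/\theta$, we get
\[
\E[e^{W_\theta}]\le1,\qquad\text{where } W_\theta=P+Q-P/\theta-\theta Q .
\]
By Markov's inequality and a union bound, except with probability $m^2e^{2-(\rho-1)^2}$ we have $W_\theta\le(\rho-1)^2-2$ for all $\theta=\sqrt{p/q}$ with $p,q\in[m]$. Suppose this holds. Choose $p,q\in[m]$ with $P\in[p-1,p]$ and $Q\in[q-1,q]$. For the corresponding $\theta$,
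\[
W_\theta\ge(p-1)+(q-1)-2\sqrt{pq}=h(p,q)^2-2,
\]
so $h(p,q)\le\rho-1$. Both $\sqrt p-\sqrt P$ and $\sqrt q-\sqrt Q$ lie in $[0,1]$, hence $h(P,Q)\le\rho$.
\end{proof}

\subsection{Analysis of the ``clean event''}

The \emph{clean event} is that for every atom $a$, every column $v$, every $s\in[T]$ and both signs,
\begin{align}
h\Bigl(\sum_{t\le s}v_t(a)\,Y_t(a),\ \sum_{t\le s}v(a)\,Y_t(a)\Bigr)&\le\sqrt\alpha/2, \label{eq:sampling}\\
h\Bigl(\sum_{t\le s}v_t^\pm(a)\,Y_t(a),\ \sum_{t\le s}v_t^\pm(a)\,x_t(a)\Bigr)&\le\sqrt\alpha/2. \label{eq:rounding}
\end{align}
Lemma~\ref{lem:conc} applies to each of these inequalities. For \eqref{eq:sampling}, let $\mG_{t-1}$ be the history up to and including the choice of $\vec Y_t$. For \eqref{eq:rounding}, let it be the history up to and including the choice of $\vec x_t$, and use that the RRS is unbiased. With $\rho=\sqrt\alpha/2\ge2$ we have $(\rho-1)^2\ge\alpha/16\ge10\ln(ndT)$. There are $3n(d+1)T\le6ndT$ inequalities and $ndT\ge2$, so the clean event fails with probability at most
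\[
6ndT\cdot T^2e^2\,(ndT)^{-10}\le45\,(ndT)^{-7}\le1/T .
\]

On the square-root scale, the width of a confidence interval has a bound that does not involve the mean.

\begin{claim}\label{cl:conf}
On the clean event, for every atom $a$, column $v$ and round $t$,
\[
v_t^-(a)\le v(a)\le v_t^+(a)
\qquad\text{and}\qquad
h\bigl(v_t^\pm(a),v(a)\bigr)^2\le\frac{9\alpha}{\max(N_t(a),1)} .
\]
\end{claim}

\begin{proof}
Drop $a$ from the notation. The case $N_t=0$ is trivial. Otherwise let $g=\sqrt{\hat v_t}$ and $b=\sqrt{\alpha/N_t}$, so that the radius in \eqref{eq:bounds} is $b(g+b)$. Dividing \eqref{eq:sampling} for $s=t-1$ by $\sqrt{N_t}$ gives $|\sqrt v-g|\le b/2$. Hence $|v-g^2|\le\frac b2(2g+\frac b2)\le b(g+b)$, which proves the first assertion.

Now let $u=v_t^\pm$ and $z=|\sqrt u-g|$. Projection onto $[0,1]$ does not increase the distance to $g^2$, so
\[
z\max(g,z)\le z(\sqrt u+g)=|u-g^2|\le b(g+b)\le2b\max(g,b).
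\]
This forces $z\le2b$, and therefore $h(u,v)\le2b+b/2\le3b$.
\end{proof}

\begin{lemma}\label{lem:track}
On the clean event, for every column $v$, every $s\in\{0,\dots,T\}$ and both signs,
\[
h\Bigl(\sum_{t\le s}\vec v_t\cdot\vec Y_t,\ \sum_{t\le s}\vec v_t^\pm\cdot\vec x_t\Bigr)\le\Delta:=\alpha\sqrt n .
\]
\end{lemma}

\begin{proof}
Fix an atom and drop it from the notation. The rounds with $Y_t=1$ have distinct values of $N_t\in\{0,\dots,T-1\}$. So by \eqref{eq:sum} and Claim~\ref{cl:conf},
\[
h\Bigl(\sum_{t\le s}v\,Y_t,\ \sum_{t\le s}v_t^\pm Y_t\Bigr)^2
\le\sum_{t\le s}Y_t\,h(v,v_t^\pm)^2
\le9\alpha\,(2+\ln T)\le\alpha^2/4,
\]
where the last step uses $2+\ln T\le4\ln(ndT)\le\alpha/40$. Combining this with \eqref{eq:sampling} and \eqref{eq:rounding} by the triangle inequality,
\[
h\Bigl(\sum_{t\le s}v_tY_t,\ \sum_{t\le s}v_t^\pm x_t\Bigr)\le\frac{\sqrt\alpha}2+\frac\alpha2+\frac{\sqrt\alpha}2\le\alpha .
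\]
Now sum over the $n$ atoms using \eqref{eq:sum}.
\end{proof}

\subsection{Putting it all together}

Assume the clean event. We first bound the stopping time. If $\tau\le T$, then some resource $j$ has $\sum_{t\le\tau}\vec C_t(j)\cdot\vec Y_t>B$. The constraints of \eqref{eq:LP}, Lemma~\ref{lem:track} and \eqref{eq:square} give
\[
\tau B/T\ge\sum_{t\le\tau}\vec C_t^-(j)\cdot\vec x_t\ge B-2\Delta\sqrt B .
\]
So $\tau/T\ge1-2\Delta/\sqrt B$, and this also holds if $\tau=T+1$.

Next we bound the reward. By Claim~\ref{cl:conf} and Lemma~\ref{lem:LP},
\[
\sum_{t<\tau}\vec\mu_t^+\cdot\vec x_t\ \ge\ r:=(1-\eps)\cdot\frac{B}{B+n}\cdot\frac{\tau-1}{T}\cdot\OPT .
\]
Since $r\le\OPT$, Lemma~\ref{lem:track} and \eqref{eq:square} give $\rew\ge r-2\Delta\sqrt{\OPT}$. The first three factors of $r$ lie in $[0,1]$, and for such numbers $1-xyz\le(1-x)+(1-y)+(1-z)$. Therefore
\[
\OPT-\rew\le\Bigl(\eps+\frac{n}{B+n}+\frac{2\Delta}{\sqrt B}+\frac1T\Bigr)\OPT+2\Delta\sqrt{\OPT}.
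\]

Failure of the clean event adds at most $\OPT/T$ to the expected regret. Finally, $\frac{n}{B+n}\le\sqrt{n/B}$, and $\OPT/T\le\sqrt{n\,\OPT}$ because $\OPT\le nT$. Thus
\[
\OPT-\E[\rew]\le\eps\,\OPT+(2\alpha+1)\,\OPT\sqrt{n/B}+(2\alpha+2)\sqrt{n\,\OPT},
\]
which proves Theorem~\ref{thm:main}. \qed

\section{A special case where the correction is needed}\label{sec:example}

This section is not used in the proof above. It shows that the extra term in Corollary~\ref{cor:SS}(b) cannot be omitted.

\begin{proposition}
For all large $n$ there is a matroid instance with $B>3(\alpha n+\sqrt{\alpha nT})$ on which \eqref{eq:SS} is $O(n^{7/2}\log n)$, while \Alg{} with $\eps=\epsSS$ and any unbiased RRS has expected regret $\Omega(n^{9/2})$.
\end{proposition}

\begin{proof}
Let $d=n$, $B=n^4$ and $T=n^6$, so that $\alpha=\Theta(\log n)$ and the condition on $B$ holds for large $n$. All sets of atoms are feasible. This is a matroid, and independent rounding is a negatively correlated RRS for it. Atom $a$ always earns $1$, consumes one unit of resource $a$, and consumes nothing else.

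Reward equals total consumption, so $\rew\le nB$ for every policy. Playing all atoms for $B$ rounds attains this value. Hence $\OPT=nB=n^5$, regret is never negative, and \eqref{eq:SS} is $O(n^{7/2}\log n)$.

The planned consumption of each resource over all $T$ rounds is at most $(1-\eps)B$. By Lemma~\ref{lem:track}, on the clean event its realized consumption is at most
\[
\bigl(\sqrt{(1-\eps)B}+\Delta\bigr)^2\le B-\eps B+2\Delta\sqrt B+\Delta^2\le B-\sqrt\alpha\,n^{7/2}+2\alpha\,n^{5/2}+\alpha^2n,
\]
where we used $\epsSS B\ge\sqrt{\alpha nT}$. Summing over the $n$ resources gives $\rew\le\OPT-\Omega(n^{9/2})$ on the clean event, which has probability at least $1/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1(6):910--925, 1973.
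\end{thebibliography}

\end{document}
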